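\documentclass[10pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{theorem}{Theorem}[section]
\newtheorem*{theorem*}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\One}{\mathbf{1}}
\newcommand{\Null}{\mathcal{N}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\jj}{\mathbf{j}}

\begin{document}

\title{On tensor chaoses with limited independence and the worst-case null distribution of sample $m$-multivariance}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Sample $m$-multivariance tests whether any $m$ out of $n$ random vectors are independent, but it is usually calibrated as if all $n$ were independent. We determine how widely its large sample limit can be spread on the whole null hypothesis, for fixed $m$, a fixed common marginal law and large $n$. Let $r=\lfloor m/2\rfloor$ and $\gamma=2m/(2m-r)$, so that $\gamma=4/3$ for even $m$. If the distances have a tail of order $O(y^{-\gamma})$, the largest variance is of order $n^{-r}$ instead of $n^{-m}$. If the tail is $o(y^{-\gamma})$, the fluctuations on this scale are normal, and the variance formula for independent variables becomes an asymptotic upper bound once $m$ is replaced by $r$. For the Euclidean distance both tail conditions are necessary. The proofs rest on a Schatten norm inequality for tensor products of $m$-independent vectors. For bounded distances and sample sizes $N\gg n^{r/2}$ we also obtain a test which is asymptotically valid on the whole null hypothesis and has the optimal detection rate among $(m-1)$-independent alternatives.
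\end{abstract}

\tableofcontents

\section{Introduction}

Random vectors $X_1,\dots,X_n$ are called $m$-independent if any $m$ of them are independent. In the theory of distance multivariance \cite{BKS}, which extends distance covariance \cite{SRB}, this property is tested with $m$-multivariance \cite{Boe}. Under $m$-independence the normalized test statistic converges, as the sample size $N$ grows, to a Gaussian quadratic form with mean one. Berschneider and B\"ottcher \cite{BB} computed moments of such limits and derived fast tests from them. Their variance formula \cite[Corollary 4.19]{BB} is stated for $m$-independent variables, but it relies on a property of the limit fields which was established for independent variables. The difference matters: for four random signs conditioned on $X_1X_2X_3X_4=1$ and $m=2$ the limit is $\chi^2_3/3$, whereas independent signs give $\chi^2_6/6$. This leads to the question of the present paper: \emph{how widely can the limit be spread if nothing but the null hypothesis is assumed?}

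Related limit theorems for large $n$ assume more independence than is tested. Yao, Zhang and Shao \cite{YZS} treat sums of pairwise distance covariances under mutual independence. B\"ucher and Pakzad \cite{BP} obtain the normal limit of a rank statistic of order $m$ under $(4m-3)$-independence. For random signs the statistic estimates a Fourier weight, which O'Donnell and Zhao \cite{OZ}, improving on \cite{AAK}, use to test $m$-wise uniformity in total variation; the lower bounds in both papers take independent signs as the null law. Moments of sums of bounded variables with limited independence are studied in \cite{PS,Sko}. In the special case of signs, the order $n^{-\lfloor m/2\rfloor}$ in our variance bound can be deduced from the Khintchine type inequality of Pass and Spektor \cite[Proposition 2.1]{PS}. We are not aware of earlier results on the leading constant or on unbounded marginals, for which the order itself can change.

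Throughout, $m\ge2$ is fixed, $n\geq m$, and
\[
r:=\lfloor m/2\rfloor,\qquad \gamma_q:=\frac{qm}{qm-(q-1)r}\quad(1<q<\infty).
\]
Two of our tools do not refer to distance multivariance. They concern the vector of all $m$-fold tensor products of $m$-independent centered Hilbert space valued variables:
\begin{itemize}
\item a bound of optimal order for the Schatten $q$-norm of its covariance operator, which needs only weak moments of order $2\gamma_q$ (Theorem \ref{thm:schatten});
\item an asymptotic bound for the Hilbert--Schmidt norm by the value which $r$-fold products have under independence (Theorem \ref{thm:halving}).
\end{itemize}

To state the main result, let all $X_i$ have the same non-degenerate law $F$, let $X\sim F$, and let $\psi$ be the distance function, with $\E\psi(X)<\infty$ (see Section \ref{sec:multi}). Denote by $\Null_n$ the set of $m$-independent joint laws with these marginals and by $Q_P$ the limit of the statistic under $P\in\Null_n$. Under independence $\V(Q_P)=2\sigma^m/\binom nm$, where $\sigma\in(0,1]$ depends only on $F$ and $\psi$. Halving the order in this formula gives
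\begin{equation}\label{eq:sn}
s_n^2:=2\sigma^r\Big/\binom nr .
\end{equation}

\begin{theorem*}[cf.\ Theorem \ref{thm:main}]
Let $\ell:=\limsup_{y\to\infty}y^{\gamma_2}\Prob(\psi(X)>y)$ and $n\to\infty$.
\begin{enumerate}
\item If $\ell<\infty$, then $\sup_{P\in\Null_n}\V(Q_P)$ is of exact order $n^{-r}$.
\item If $\ell=0$, then $\sup_{P\in\Null_n}\V(Q_P)\le(1+o(1))s_n^2$, and for any $P_n\in\Null_n$ all limit laws of $(Q_{P_n}-1)/s_n$ are centered normal with variance in $[0,1]$.
\end{enumerate}
If $\psi(x)$ is a nondecreasing function of $|x|$, both implications are equivalences.
\end{theorem*}

For instance, the average of all normalized pairwise distance covariances has a limit variance of order $1/n$ uniformly over pairwise independent laws if and only if $\Prob(|X|>y)=O(y^{-4/3})$. The constant in \eqref{eq:sn} is asymptotically attained by random signs when $m\le5$ (Example \ref{ex:sharp}).

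For $\ell=0$, with first $N\to\infty$ and then $n\to\infty$, the consequences for testing are as follows (Corollary \ref{cor:tests}).
\begin{itemize}
\item The normal approximation, Pearson's approximation and even the exact quantile for independent variables have worst-case size at least $1/2$.
\item The variance based tail estimate of \cite{BB} keeps its level for even $m$. For odd $m$ its worst-case size is at least $1/2$.
\item The normal approximation with variance $s_n^2$ keeps its level for every $m$. It needs no parameters beyond those estimated in \cite{BB}.
\end{itemize}
For bounded distances and an unbiased version of the statistic, Theorem \ref{thm:joint} extends the last statement to $n,N\to\infty$ with $n^r=o(N^2)$. It also shows that in this regime no test has a better detection rate.

\section{Tensor chaoses with limited independence}\label{sec:chaos}

Hilbert spaces are real and separable, $xx^*$ is the operator $\langle x,\cdot\rangle x$, and $\preceq$ is the order of self-adjoint operators. A prime marks an independent copy. Constants $c,C>0$ may change from line to line, and they never depend on $n$ or on the joint law of the variables.

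For a square integrable random vector $V$ let $\alpha_1\ge\alpha_2\ge\dots$ be the eigenvalues of $\E(VV^*)$ and set
\[
[V]_q:=\|(\alpha_k)_k\|_{\ell^q}^{1/2},\qquad 1\le q\le\infty .
\]
This is the Schatten $2q$-norm of the operator $u\mapsto\E(uV)$ on $L^2(\Prob)$. Hence it is a norm, it decreases in $q$, and it does not increase if $V$ is multiplied by an indicator or replaced by a conditional expectation. Moreover,
\begin{equation}\label{eq:norms}
[V]_1^2=\E\|V\|^2,\qquad [V]_2^4=\E\langle V,V'\rangle^2,\qquad [V]_q\le[V]_1^{1/q}[V]_\infty^{1-1/q}.
\end{equation}

In this section $X_1,\dots,X_n$ are $m$-independent, and $\xi=(\xi_1,\dots,\xi_n)$, where $\xi_i$ is a centered square integrable function of $X_i$ with values in a Hilbert space. We study the \textbf{tensor chaos}
\begin{equation}\label{eq:V}
V(\xi):=\binom nm^{-1/2}(\xi_S)_{S\subset\{1,\dots,n\},\,|S|=m},\qquad \xi_S:=\bigotimes_{i\in S}\xi_i .
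\end{equation}
Its covariance operator involves up to $2m$ variables at a time, so it is not determined by the marginals.

\begin{theorem}[Schatten norms under weak moment conditions]\label{thm:schatten}
Let $1<q<\infty$, $\theta:=1-1/q$, $\gamma:=\gamma_q$ and
\[
\kappa(\xi)^2:=\max_i\,\sup_{y>0}\,y\,\Prob(\|\xi_i\|^2>y)^{1/\gamma}.
\]
There is a constant $C=C(m,q)$ such that for any two families $\xi,\tilde\xi$ as above
\[
[V(\xi)-V(\tilde\xi)]_q\le C\,n^{-\theta r/2}\,\kappa(\xi-\tilde\xi)\,\max\{\kappa(\xi),\kappa(\tilde\xi)\}^{m-1}.
\]
In particular $[V(\xi)]_q\le Cn^{-\theta r/2}\kappa(\xi)^m$.
\end{theorem}

\begin{remark}
\begin{enumerate}
\item The $\xi_i$ need not be identically distributed. By Theorem \ref{thm:main}, neither the power of $n$ nor the tail condition can be improved.
\item The proof starts with two standard devices, a random partition of the indices and a dyadic decomposition. A direct estimate of the pieces would lose a factor $\log n$. Step 3 removes it by showing that only values of probability about $1$ or about $1/n$ contribute.
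\end{enumerate}
\end{remark}

\begin{proof}[Proof of Theorem \ref{thm:schatten}]
\emph{Step 1: Decomposition.} Assign each index independently and uniformly to one of $m$ blocks $B_1,\dots,B_m$. Let $\Pi_B$ be the projection onto the coordinates $S$ which meet every block. The average of $\Pi_B$ over the assignment is $m!m^{-m}I$. By convexity it therefore suffices to bound $[\Pi_B(V(\xi)-V(\tilde\xi))]_q$ for fixed blocks. Up to an isometry and a factor of at most $m^{m/2}$, the vector $\Pi_BV(\xi)$ equals $\eta_1\otimes\dots\otimes\eta_m$ with $\eta_a:=n^{-1/2}(\xi_i)_{i\in B_a}$. Exchanging one factor at a time and using homogeneity in each block, we are left to prove
\begin{equation}\label{eq:goal}
[\eta_1\otimes\dots\otimes\eta_m]_q\le Cn^{-\theta r/2}\qquad\text{if }\Prob(\|\xi_i\|^2>y)\le y^{-\gamma}\text{ for all }i,y.
\end{equation}

Put $\beta:=1-1/\gamma=\theta r/m$. Let $A_{i,0}:=\{\|\xi_i\|^2\le2^{1/\gamma}\}$ and $A_{i,j}:=\{2^{j/\gamma}<\|\xi_i\|^2\le2^{(j+1)/\gamma}\}$ for $j\ge1$. Then $\Prob(A_{i,j})\le2^{-j}$, and $\xi_{i,j}:=\xi_i\One_{A_{i,j}}-\E(\xi_i\One_{A_{i,j}})$ satisfies $\|\xi_{i,j}\|^2\le4\cdot2^{j/\gamma}(\One_{A_{i,j}}+2^{-j})$. Define
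\[
\zeta_{a,j}:=\frac{2^{\beta j/2}}{2\sqrt n}(\xi_{i,j})_{i\in B_a},\qquad K_{a,j}:=\frac{2^j}{n}\sum_{i\in B_a}\One_{A_{i,j}} .
\]
We have
\begin{equation}\label{eq:zeta}
\|\zeta_{a,j}\|^2\le K_{a,j}+1\le 2^{j+1},\qquad \E K_{a,j}\le1,\qquad \E(\zeta_{a,j}\zeta_{a,j}^*)\preceq\tfrac2nI .
\end{equation}
For the last bound note that, by pairwise independence, the operator is block diagonal, and each block has trace at most $2/n$. Since $\xi_i=\sum_j\xi_{i,j}$ in $L^2$, $m$-independence gives the $L^2$-convergent expansion
\begin{equation}\label{eq:expansion}
\eta_1\otimes\dots\otimes\eta_m=2^m\sum_{\jj\in\mathbb N_0^m}2^{-\beta|\jj|/2}\,\Theta_\jj,\qquad \Theta_\jj:=\bigotimes_{a=1}^m\zeta_{a,j_a},\qquad |\jj|:=\sum_aj_a .
\end{equation}

\emph{Step 2: A bound for every term.} Fix $\jj$, relabel the blocks so that $j_1\le\dots\le j_m$, and write $\Theta,\zeta_a,K_a$ for short. By $m$-independence
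\begin{equation}\label{eq:trace}
[\Theta]_1^2\le\E\prod_a(K_a+1)\le2^m .
\end{equation}
Tensor products preserve the order of positive operators, so
\[
\Theta\Theta^*\preceq\prod_{a\le m-r}(K_a+1)\cdot I\otimes\bigotimes_{a>m-r}\zeta_a\zeta_a^* .
\]
Replace $K_a+1$ by $2^{j_a+1}$ for $a\le r$. After multiplying out, each term involves at most two variables from each of the last $r$ blocks and, if $m$ is odd, one variable from $B_{r+1}$. These are at most $m$ variables. Hence the expectation factorizes over the blocks, and \eqref{eq:zeta} yields
\begin{equation}\label{eq:op}
[\Theta]_\infty^2\le Cn^{-r}2^{j_1+\dots+j_r}.
\end{equation}
Observe that
\[
\frac rm|\jj|-(j_1+\dots+j_r)=\frac1m\sum_{a\le r<b}(j_b-j_a)\ge\frac{j_m-j_1}{m}.
\]
Thus \eqref{eq:norms}, \eqref{eq:trace} and \eqref{eq:op} give
\begin{equation}\label{eq:offdiag}
n^{\theta r}2^{-\beta|\jj|}[\Theta]_q^2\le C\,2^{-\theta(j_m-j_1)/m}.
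\end{equation}

\emph{Step 3: An improvement for $2^{j_m}\le n$.} Let $G:=\{K_1\le2\}$. For $\Theta\One_G$ the bound \eqref{eq:op} holds without the factor $2^{j_1}$. Hence \eqref{eq:offdiag} holds for $\Theta\One_G$ with the additional factor $2^{-\theta j_1}$.

On $G^c$ we have $K_1+1\le3(K_1-\E K_1)$, and so
\[
(K_1+1)^m\One_{G^c}\le9^r(K_1-\E K_1)^{2r}(K_1+1)^{m-2r}.
\]
The right hand side and the powers $(K_a+1)^m$ are polynomials of degree $m$ in the indicators. Their expectations may therefore be computed for independent variables. In that case $K_a-\E K_a$ is a sum of independent centered terms which are bounded by $\delta_a:=2^{j_a}/n\le1$ and have total variance at most $\delta_a$. By Rosenthal's inequality its $L^u$-norm is at most $C_u\sqrt{\delta_a}$ for each $u\ge2$. It follows that
\[
\E\big((K_1+1)^m\One_{G^c}\big)\le C\delta_1^r,\qquad \E(K_a+1)^m\le C .
\]
H\"older's inequality now gives $[\Theta\One_{G^c}]_1^2\le C\delta_1^{r/m}$. Hence \eqref{eq:offdiag} holds for $\Theta\One_{G^c}$ with the additional factor $\delta_1^{r/(mq)}$.

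\emph{Step 4: Summation.} For some $\varepsilon=\varepsilon(m,q)>0$ we have obtained
\[
n^{\theta r/2}2^{-\beta|\jj|/2}[\Theta_\jj]_q\le C\begin{cases}
2^{-\varepsilon(j_m-j_1)}\big(2^{-\varepsilon j_1}+(2^{j_1}/n)^\varepsilon\big)&\text{if }2^{j_m}\le n,\\
2^{-\varepsilon(j_m-j_1)}&\text{if }2^{j_1}\le n<2^{j_m},\\
\prod_a(n2^{-j_a})^{\beta/2}&\text{if }n<2^{j_1},
\end{cases}
\]
where the last case is \eqref{eq:trace}. There are at most $(D+1)^m$ ordered vectors $\jj$ with given $j_1$ and given $D=j_m-j_1$. In the second case each $D$ admits at most $D$ values of $j_1$. Thus in each case the sum over $\jj$ is bounded uniformly in $n$, and \eqref{eq:expansion} implies \eqref{eq:goal}.
\end{proof}

To identify the constant for $q=2$ we need two lemmas. The first transfers the double counting argument behind Johnson's bound for constant weight codes \cite{Joh} to second moments.

\begin{lemma}[Largest eigenvalue in the bounded case]\label{lem:johnson}
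If $\|\xi_i\|^2\le L$ for all $i$, then $[V(\xi)]_\infty^2\le L^m\big/\binom{n-m+r}{r}$.
\end{lemma}

\begin{proof}
Let $t:=m-r$ and $f:=\sum_S\langle c_S,\xi_S\rangle$ with $\sum_S\|c_S\|^2=1$. For $|T|=t$ let $f_T$ be the sum over $S\supset T$ of the contractions of $c_S$ with $\xi_{S\setminus T}$. Then $\binom mtf=\sum_T\langle\xi_T,f_T\rangle$. Since $2r\le m$, the summands of $f_T$ are orthogonal in $L^2$, and so $\E\|f_T\|^2\le L^r\sum_{S\supset T}\|c_S\|^2$. By the Cauchy--Schwarz inequality
\[
\binom mt^2\E f^2\le\binom ntL^t\sum_T\E\|f_T\|^2\le L^m\binom nt\binom mt .
\]
The claim follows from $\binom nm\binom mt=\binom nt\binom{n-t}r$.
\end{proof}

For $w\in\R^n$ let $\bar e_k(w):=\binom nk^{-1}\sum_{|S|=k}\prod_{i\in S}w_i$ and $\bar w:=\bar e_1(w)$. The second lemma is proved in Section \ref{app:sym} in the Appendix.

\begin{lemma}[Symmetric means]\label{lem:sym}
If $|w_i|\le L$ for all $i$, then, with $C=C(m,L)$,
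\[
\bar e_m(w)^2\le(1+Cn^{-1/4})\,\bar w^{\,2(m-r)}\,\bar e_r(w)^2+Cn^{-3m/4}.
\]
\end{lemma}

\begin{theorem}[Halving the order]\label{thm:halving}
Let all $\xi_i$ have one fixed law with $\E\|\xi_1\|^2=1$ and $\Prob(\|\xi_1\|^2>y)=o(y^{-\gamma_2})$, and put $\sigma:=\E\langle\xi_1,\xi_1'\rangle^2$. Then, as $n\to\infty$ and uniformly over all $m$-independent joint laws,
\[
[V(\xi)]_2^4\le(\sigma^r+o(1))\Big/\binom nr\qquad\text{and}\qquad[V(\xi)]_\infty^4=o(n^{-r}).
\]
\end{theorem}

\begin{proof}
Write $V=V(\xi)$ and suppose first that $\|\xi_1\|^2\le L$. The second claim is then contained in Lemma \ref{lem:johnson}. The variables $W_i:=\langle\xi_i,\xi_i'\rangle$ are $m$-independent and centered with variance $\sigma$. We have $\langle V,V'\rangle=\bar e_m(W)$, and $2r\le m$ gives $\E\,\bar e_r(W)^2=\sigma^r/\binom nr$.

Let $R:=\frac1n\sum_i\|\xi_i\|^2$ and $G:=\{R\le1+n^{-1/4}\}$. By pairwise independence $\Prob(G^c)\le Ln^{-1/2}$. By Lemma \ref{lem:johnson},
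\[
\E(\langle V,V'\rangle^2\mid\xi)\le\|V\|^2[V]_\infty^2\le Cn^{-r}.
\]
Thus $G^c$ and $(G')^c$ contribute $O(n^{-r-1/2})$ to $[V]_2^4=\E\langle V,V'\rangle^2$. On $G\cap G'$ we have $|\bar W|\le\sqrt{RR'}\le1+n^{-1/4}$. Since $3m/4>r$, Lemma \ref{lem:sym} proves the first claim.

In general let $\tilde\xi_i$ be $\xi_i\One_{\{\|\xi_i\|\le b\}}$, centered and rescaled to $\E\|\tilde\xi_i\|^2=1$. The functional $\kappa$ is a quasi-norm. As $b\to\infty$, the tail assumption gives $\kappa(\xi-\tilde\xi)\to0$ for $q=2$, and $\E\langle\tilde\xi_1,\tilde\xi_1'\rangle^2\to\sigma$. By Theorem \ref{thm:schatten},
\[
[V-V(\tilde\xi)]_\infty\le[V-V(\tilde\xi)]_2\le C\kappa(\xi-\tilde\xi)\,n^{-r/4}.
\]
Apply the triangle inequality and the bounded case, and let first $n\to\infty$ and then $b\to\infty$.
\end{proof}

\section{Sample $m$-multivariance}\label{sec:multi}

Let $\rho$ be a symmetric measure with full support on $\R^d$ and $\int1\wedge|t|^2\,\rho(dt)<\infty$, and let
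\[
\psi(x):=\int(1-\cos(x\cdot t))\,\rho(dt).
\]
The standard choice is $\psi(x)=|x|$. From now on all $X_i$ have a common law $F$ on $\R^d$ which is not a point mass, and $X\sim F$ satisfies $\E\psi(X)<\infty$.

Given independent copies $\mathbf X^{(1)},\dots,\mathbf X^{(N)}$ of $(X_1,\dots,X_n)$, let $\mathcal A_i$ be the doubly centered version of the matrix $(-\psi(X_i^{(j)}-X_i^{(k)}))_{j,k}$, divided by $N^{-2}\sum_{j,k}\psi(X_i^{(j)}-X_i^{(k)})$, with $0/0:=0$. The test statistic of \textbf{normalized sample $m$-multivariance} \cite{Boe,BB} is
\[
T_N:=\binom nm^{-1}\sum_{|S|=m}\frac1N\sum_{j,k=1}^N\prod_{i\in S}(\mathcal A_i)_{jk}.
\]

We use the usual Hilbert space embedding, cf.\ \cite{Lyo}. Regard the complex space $L^2(\rho)$ as a real Hilbert space and let $\phi(x)$ be the function $t\mapsto e^{\mathrm ix\cdot t}-1$. Then
\begin{equation}\label{eq:phi}
\langle\phi(x),\phi(x')\rangle=\psi(x)+\psi(x')-\psi(x-x').
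\end{equation}
With $\mu^{(1)}:=\E\psi(X-X')$ put
\[
\xi(x):=\frac{\phi(x)-\E\phi(X)}{\sqrt{\mu^{(1)}}},\qquad\xi_i:=\xi(X_i),\qquad\sigma:=\E\langle\xi(X),\xi(X')\rangle^2,
\]
and let $V$ be the chaos \eqref{eq:V}. Then $\E\|\xi_i\|^2=1$, and $\sigma=\mu^{(2)}/(\mu^{(1)})^2$ in the notation of \cite{BB}. Since $\rho$ has full support, uniqueness of the Fourier transform gives
\begin{equation}\label{eq:injective}
\E(g(X)\xi(X))\neq0\quad\text{for every real, centered }g\in L^2(F)\setminus\{0\}.
\end{equation}

\subsection{Limit under $m$-independence -- $Q_P$}

The convergence to a quadratic form is known \cite{Boe}. We need its coefficients.

\begin{proposition}[Limit and smallest variance]\label{prop:limit}
Let $P\in\Null_n$ and let $\alpha_k=\alpha_k(P)$ be the eigenvalues of $\E(VV^*)$. Then $\sum_k\alpha_k=1$ and
\[
T_N\xrightarrow[N\to\infty]{d}Q_P:=\sum_k\alpha_kZ_k^2,
\]
where the $Z_k$ are independent and standard normal. Moreover $\V(Q_P)\ge2\sigma^m/\binom nm$. If $F$ is not the uniform distribution on two points, equality holds if and only if the $X_i$ are $\min\{2m,n\}$-independent.
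\end{proposition}

\begin{proof}
Let a bar denote the sample mean. By \eqref{eq:phi} the summand of $T_N$ belonging to $S$ equals
\[
\Big\|N^{-1/2}\sum_j\bigotimes_{i\in S}(\xi_i^{(j)}-\overline{\xi_i})\Big\|^2\Big/\prod_{i\in S}\frac1N\sum_j\|\xi_i^{(j)}-\overline{\xi_i}\|^2 .
\]
The denominator tends to one. Multiplying out the tensor product gives $\sqrt N\,\overline{\xi_S}$ and further terms. Each of these is $\sqrt N$ times a product of at least two sample means of centered square integrable vectors, so it tends to zero in probability. Thus $T_N=\|\sqrt N\,\overline V\|^2+o_\Prob(1)$, and the central limit theorem in Hilbert spaces gives the limit. Finally,
\begin{equation}\label{eq:var}
\V(Q_P)=2\sum_k\alpha_k^2=2\binom nm^{-2}\sum_{S,T}\|\E(\xi_S\otimes\xi_T)\|^2,
\end{equation}
and each term with $S=T$ equals $\sigma^m$. The case of equality is treated in Section \ref{app:equality} in the Appendix.
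\end{proof}

\subsection{Moments of the worst-case limit -- $\sum_k\alpha_k^q$}

For integer $q$ the $q$-th cumulant of $Q_P$ is $2^{q-1}(q-1)!\sum_k\alpha_k^q$. Each cumulant has its own critical tail index, which is $\gamma_q=2q/(q+1)$ for even $m$.

\begin{theorem}[Worst-case null distribution]\label{thm:main}
For $1<q<\infty$ let $\ell_q:=\limsup_{y\to\infty}y^{\gamma_q}\Prob(\psi(X)>y)$.
\begin{enumerate}
\item One always has $\sup_{P\in\Null_n}\sum_k\alpha_k^q\ge c\,n^{-r(q-1)}$. If $\ell_q<\infty$, then also
\[
\sup_{P\in\Null_n}\sum_k\alpha_k^q\le Cn^{-r(q-1)}.
\]
Here $c$ and $C$ depend only on $m,q,F,\psi$.
\item If $\ell_2=0$, then $\sup_{P\in\Null_n}\V(Q_P)\le(1+o(1))s_n^2$, and for any $P_n\in\Null_n$ every subsequential limit law of $(Q_{P_n}-1)/s_n$ is $N(0,t)$ with $0\le t\le1$.
\item Let $\psi(x)$ be a nondecreasing function of $|x|$. Then the upper bound in part 1 implies $\ell_q<\infty$, and the conclusion of part 2 implies $\ell_2=0$.
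\end{enumerate}
\end{theorem}

The lower bounds come from two constructions.

\medskip\noindent\textbf{Laws driven by signs.} Fix a centered $g\in L^2(F)\setminus\{0\}$ with $|g|\le1$, and put $v:=\E(g(X)\xi(X))$. By \eqref{eq:injective}, $v\ne0$. Given symmetric random signs $\epsilon_1,\dots,\epsilon_n$, draw the $X_i$ conditionally independently from the laws $(1+\epsilon_ig)\,dF$. If the signs are $k$-independent, so are the $X_i$. They have law $F$, and
\begin{equation}\label{eq:driven}
\E(V\mid\epsilon)=V(\epsilon)\otimes v^{\otimes m}.
\end{equation}
We take the signs from BCH codes, as in \cite{ABI}: for every $n$ there are a space $\F_2^D$ with $J:=2^D\le2(2n)^r$ elements and vectors $a_1,\dots,a_n\in\F_2^D$ such that any $2r+1$ or fewer of them are linearly independent. For $\omega$ uniform on $\F_2^D$ the signs $\epsilon_i=(-1)^{a_i\cdot\omega}$ are $m$-independent.

\begin{lemma}[Simultaneous rare events]\label{lem:rare}
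Let $A$ be a Borel set with $0<p:=F(A)\le1/n$, and let $u:=\E(\xi(X)\mid X\in A)$. Then $\alpha_1(P)\ge(p\|u\|^2)^m$ for some $P\in\Null_n$.
\end{lemma}

\begin{proof}
Let $b_k:=p^k-p^m$ for $0\le k\le m$ and $b_k:=0$ for $k>m$. For $T\subset\{1,\dots,n\}$ put
\[
\nu(T):=\sum_{l\ge0}(-1)^l\binom{n-|T|}{l}b_{|T|+l}.
\]
Since $b_{k+1}\le pb_k$ and $np\le1$, the terms decrease in absolute value, so $\nu(T)\ge0$. M\"obius inversion gives $\sum_{T\supset S}\nu(T)=b_{|S|}$. Adding the mass $p^m$ at $\{1,\dots,n\}$, we get the law of a random set $\mathcal T$ with $\Prob(\mathcal T\supset S)=p^{|S|}$ for $|S|\le m$. Thus the events $\{i\in\mathcal T\}$ are $m$-independent with probability $p$.

Given $\mathcal T$, draw the $X_i$ independently, from $F(\cdot\mid A)$ if $i\in\mathcal T$ and from $F(\cdot\mid A^c)$ otherwise. Their joint law belongs to $\Null_n$. With probability $p^m$ the set $\mathcal T$ contains all indices, and then $\E(V\mid\mathcal T)$ is a fixed vector of norm $\|u\|^m$. Hence $\alpha_1\ge[\E(V\mid\mathcal T)]_\infty^2\ge p^m\|u\|^{2m}$.
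\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
We have $\sqrt{\mu^{(1)}}\,\|\xi(x)\|=\sqrt{2\psi(x)}+O(1)$. So the tail conditions on $\psi(X)$ are equivalent to the same conditions on $\|\xi_1\|^2$.

1. The upper bound is Theorem \ref{thm:schatten}. For the lower bound take the law driven by the BCH signs. The operator $\E(V(\epsilon)V(\epsilon)^*)$ has trace one and rank at most $J$. By \eqref{eq:driven},
\[
\sum_k\alpha_k^q\ge[\E(V\mid\epsilon)]_q^{2q}\ge\|v\|^{2mq}J^{1-q}.
\]

2. Theorem \ref{thm:halving} gives the variance bound and $\alpha_1=o(s_n)$, uniformly on $\Null_n$. For $q\ge3$ the $q$-th cumulant of $(Q_{P_n}-1)/s_n$ is therefore $O((\alpha_1/s_n)^{q-2})\to0$. By the method of moments, the limit is $N(0,t)$ along every subsequence on which $\V(Q_{P_n})/s_n^2\to t$.

3. Cover $\R^d$ by finitely many cones, within each of which all angles are at most $\pi/3$. For $x,x'$ in one cone $|x-x'|\le\max\{|x|,|x'|\}$. Thus \eqref{eq:phi} gives $\langle\phi(x),\phi(x')\rangle\ge\min\{\psi(x),\psi(x')\}$.

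Suppose that $\ell_q>0$, and let $y\to\infty$ along a sequence attaining the upper limit. Let $A$ be the intersection of $\{\psi>y\}$ with one of the cones, chosen so that $p:=F(A)\ge c\,\Prob(\psi(X)>y)$. Then $\|\E(\phi(X)\mid X\in A)\|^2\ge y$, and hence $\|u\|^2\ge cy$ for large $y$. Lemma \ref{lem:rare} with $n:=\lfloor1/p\rfloor\to\infty$ provides laws in $\Null_n$ with
\[
n^{r(1-1/q)}\alpha_1\ge c\,(yp^{1/\gamma_q})^m\ge c\,\big(y^{\gamma_q}\Prob(\psi(X)>y)\big)^{m/\gamma_q}.
\]
If $\ell_q=\infty$, this contradicts the upper bound in part 1. If $\ell_2>0$, it gives $\alpha_1\ge cs_n$, so the third moments of $(Q_P-1)/s_n$ stay above a positive constant. Under the variance bound of part 2 the fourth moments are bounded. Then a subsequence converges to a law with positive third moment, which is not centered normal.
\end{proof}

\subsection{Testing $m$-independence}

Fix a level $\lambda\in(0,1/2)$, and let $z_\lambda$ be the upper $\lambda$-quantile of $N(0,1)$. We define the \textbf{worst-case size} of critical values $c_n$ as
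\[
\limsup_{n\to\infty}\,\sup_{P\in\Null_n}\,\lim_{N\to\infty}\Prob(T_N>c_n)=\limsup_{n\to\infty}\,\sup_{P\in\Null_n}\Prob(Q_P>c_n).
\]

\begin{corollary}[Worst-case size of the moment methods]\label{cor:tests}
Let $\ell_2=0$.
\begin{enumerate}
\item The critical values $1+z_\lambda s_n$ have worst-case size at most $\lambda$.
\item Any critical values $1+o(s_n)$ have worst-case size at least $1/2$. This covers the upper $\lambda$-quantiles of all laws with mean $1$ and variance $2\sigma^m/\binom nm$.
\item Let $c_n$ be the upper $\lambda$-quantile of $\alpha\chi^2_{1/\alpha}$ with $\alpha^2:=\sigma^m/\binom nm$, as in the variance based estimate of \cite[Section 4.6]{BB}. The worst-case size is less than $\lambda$ for even $m$ and at least $1/2$ for odd $m$.
\end{enumerate}
\end{corollary}

\begin{proof}
Part 1 follows from part 2 of Theorem \ref{thm:main}. By the same theorem and its proof there are $P_n\in\Null_n$ with $\V(Q_{P_n})\ge cs_n^2$, and for these all limit laws of $(Q_{P_n}-1)/s_n$ are non-degenerate centered normal. This proves the first claim of part 2. The quantiles mentioned there are $1+O(n^{-m/2})$ by Chebyshev's inequality. In part 3 we have $c_n=1+(z_\lambda+o(1))\sqrt{2\alpha}$, and $2\alpha/s_n^2$ tends to $\binom mr^{1/2}>1$ for even $m$ and to $0$ for odd $m$.
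\end{proof}

For fixed $n$ one could instead estimate the $\alpha_k$ from the joint sample. The next theorem shows that in high dimension no such adaptation improves the worst-case detection rate.

Suppose that $\psi(X)$ is bounded. The population value of squared normalized $m$-multivariance is then $\M^2:=\|\E V\|^2$. As in \cite{BB}, the alternatives are assumed to be $(m-1)$-independent. To obtain an unbiased estimator, let
\[
\Xi_{j,k,l}:=\frac{V(2\xi^{(j)}-\xi^{(k)}-\xi^{(l)})}{2^m+2(-1)^m},\qquad\xi^{(j)}:=(\xi(X_i^{(j)}))_{i\le n},
\]
and let $U_N$ be the average of $\langle\Xi_{j_1,j_2,j_3},\Xi_{j_4,j_5,j_6}\rangle$ over all tuples of six distinct indices. The unknown centering $\E\phi(X)$ cancels. Hence, by \eqref{eq:phi}, $(\mu^{(1)})^mU_N$ is a function of the observed distances.

\begin{theorem}[Joint limit and optimal detection rate]\label{thm:joint}
Let $\psi(X)$ be bounded, let $n,N\to\infty$ with $n^r=o(N^2)$, and put $\Delta:=n^{-r/2}/N$. Denote by $\mathcal H_n(\tau)$ the set of $(m-1)$-independent laws with marginals $F$ and $\M^2\ge\tau$.
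\begin{enumerate}
\item $\limsup\,\sup_{P\in\Null_n}\Prob(NU_N>z_\lambda s_n)\le\lambda$.
\item If $\tau/\Delta\to\infty$, then $\Prob(NU_N>z_\lambda s_n)\to1$ uniformly on $\mathcal H_n(\tau)$.
\item If $\tau/\Delta\to0$, then for any sequence of tests the sum of the largest error probabilities on $\Null_n$ and on $\mathcal H_n(\tau)$ has lower limit at least $1$.
\end{enumerate}
\end{theorem}

\begin{remark}
The parameters $\mu^{(1)}$ and $\sigma$ may be replaced by their consistent estimators from \cite{BB}, computed from the first variable. This changes $NU_N/s_n$ by a factor $1+o_\Prob(1)$ whose law does not depend on the joint distribution, so parts 1 and 2 remain true.
\end{remark}

The proof of Theorem \ref{thm:joint} is given in Section \ref{app:joint} in the Appendix.

\section{Examples and discussions}

If $F$ is uniform on $\{-1,1\}$, then $\xi(x)$ can be identified with $x$, and $\sigma=1$.

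\begin{example}[Hadamard signs]\label{ex:hadamard}
Let $n=2^k$ and $X_i:=(-1)^{\omega_0+\omega\cdot i}$ for $i\in\F_2^k$, where $(\omega_0,\omega)$ is uniform on $\F_2^{k+1}$. These signs are $3$-independent. The products $X_iX_j$ run through the $n-1$ nontrivial characters of $\F_2^k$, each $n/2$ times. For $m=2$ this gives
\[
Q_P\sim\chi^2_{n-1}/(n-1),
\]
with equality in Lemma \ref{lem:johnson}. Independent signs give $\binom n2$ degrees of freedom instead. At the nominal level $0.05$, the test calibrated for independent signs has limiting rejection probability about $0.10$, $0.17$ and $0.25$ for $n=4$, $8$ and $16$.
\end{example}

\begin{example}[The constant is sharp for $m\le5$]\label{ex:sharp}
If a sign vector takes only $J$ values up to a global sign, then $\E(VV^*)$ has rank at most $J$, so $\V(Q_P)\ge2/J$. The Hadamard signs have $J=n$, which covers $m=2,3$. For $n=4^k\ge16$ the Kerdock code has $n^2$ words, is closed under complements and has dual distance $6$, so a uniform codeword is $5$-independent \cite[Chapters 5 and 15]{MS}. Here $J=n^2/2\sim\binom n2$, which covers $m=4,5$. Thus for symmetric signs and $m\le5$ the critical values $1+z_\lambda s_n$ have worst-case size exactly $\lambda$. For other marginals, and for $m\ge6$, we have proved sharpness only up to a constant factor.
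\end{example}

\begin{example}[No bound is uniform in the marginals]
Let $F$ be the Bernoulli law with parameter $p\le1/n$. Lemma \ref{lem:rare} with $A=\{1\}$ gives $\alpha_1\ge(1-p)^m$, and so $Q_P\to\chi^2_1$ in distribution as $p\to0$. Hence, for every $m$ and $n$, the chi-squared tail bound of Sz\'ekely and Bakirov \cite{SB} cannot be improved for $m$-multivariance without information on $F$.
\end{example}

\begin{example}[The growth condition in Theorem \ref{thm:joint}]
Take $m=2$ and the Hadamard signs, with $N^2/(2n)\to t\in(0,\infty)$. Then $\langle V,V'\rangle=(n\One_{\{\omega=\omega'\}}-1)/(n-1)$. The number of pairs of observations with equal $\omega$ converges in law to a Poisson variable $K$ with mean $t$. By \eqref{eq:hoeffding} below, $NU_N/s_n$ converges in law to $(K-t)/\sqrt t$. For $t=1/5$ and $\lambda=0.05$ the rejection probability tends to $1-e^{-1/5}\approx0.18$. Thus, for $m=2$, the condition $n=o(N^2)$ cannot be relaxed to $n=O(N^2)$.
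\end{example}

\section{Appendix}

\subsection{Proof of Lemma \ref{lem:sym}}\label{app:sym}

We may assume that $n$ is large. For $k\le m$, Newton's identities express $k!\binom nk\bar e_k(w)$ as $(n\bar w)^k$ plus a fixed linear combination of products of power sums. Each product consists of $(n\bar w)^{k-l}$, with $2\le l\le k$, and at most $l/2$ power sums of degree at least two. Each such power sum is $O(n)$. Hence
\[
k!\binom nk\bar e_k(w)=(n\bar w)^k+O\Big(\sum_{l=2}^kn^{l/2}|n\bar w|^{k-l}\Big).
\]
If $|\bar w|\ge n^{-3/8}$, this gives $\bar e_k(w)=\bar w^{\,k}(1+O(n^{-1/4}))$, which we use for $k=m$ and $k=r$. If $|\bar w|<n^{-3/8}$, it gives $\bar e_m(w)=O(n^{-3m/8})$. \qed

\subsection{Equality in Proposition \ref{prop:limit}}\label{app:equality}

By \eqref{eq:var}, equality means that $\E(\xi_S\otimes\xi_T)=0$ for all $m$-sets $S\ne T$. This holds under $\min\{2m,n\}$-independence.

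Conversely, suppose that it holds. By \eqref{eq:injective} the functions $\langle\xi(\cdot),h\rangle$ are dense in the centered functions of $L^2(F)$. By $m$-independence the $L^2$-norm of a product over $S$ is the product of the norms. Thus, for Borel sets $A_i$ and $f_i:=\One_{A_i}(X_i)-F(A_i)$, approximation gives
\[
\E\Big(\prod_{i\in S}f_i\prod_{i\in T}f_i\Big)=0\qquad(S\neq T).
\]
Let $m<k\le\min\{2m,n\}$, and assume that $(k-1)$-independence is already shown. Write a given $k$-set as $S\cup T$. For $i\in S\cap T$ insert $f_i^2=(1-2F(A_i))f_i+F(A_i)(1-F(A_i))$ and multiply out. Products over proper nonempty subsets of $S\cup T$ have mean zero, so
\[
\prod_{i\in S\cap T}(1-2F(A_i))\cdot\E\prod_{i\in S\cup T}f_i=0 .
\]
The last expectation therefore vanishes if no $A_i$ has measure $1/2$. If $F$ is not uniform on two points, then any set of measure $1/2$, or else its complement, splits into two sets of measure less than $1/2$. Since $f_i$ is additive in $A_i$ and changes sign under complements, the expectation vanishes for all Borel sets. Together with $(k-1)$-independence this is $k$-independence, and induction on $k$ completes the proof. \qed

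\subsection{Proof of Theorem \ref{thm:joint}}\label{app:joint}

Put $k_m:=2^m+2(-1)^m$, $\eta:=2\xi^{(1)}-\xi^{(2)}-\xi^{(3)}$, $\Xi:=\Xi_{1,2,3}$ and $h:=\langle\Xi,\Xi'\rangle$. Consider any $(m-1)$-independent law. In the expansion of $\E\eta_S$, $|S|=m$, every term which distributes $S$ over two or more observations vanishes. Hence $\E\eta_S=k_m\E\xi_S$, $\E\Xi=\E V$ and $\E U_N=\M^2$.

We have $h=k_m^{-2}\bar e_m(W)$, where the $W_i:=\langle\eta_i,\eta_i'\rangle$ are bounded, centered and $(m-1)$-independent. For $r$-sets $S\ne T$ the mean of $\prod_{i\in S}W_i\prod_{i\in T}W_i$ vanishes unless $m=2r$ and $S\cap T=\emptyset$. In that case it equals $k_m^2\|\E\xi_{S\cup T}\|^2$. Lemma \ref{lem:sym} therefore gives
\begin{equation}\label{eq:h}
\E h^2\le C\,\E\,\bar e_r(W)^2+Cn^{-r}\le C(n^{-r}+\M^2).
\end{equation}

\emph{Part 1.} Under $P\in\Null_n$ we have $\E\Xi=0$. The conditional means of $\Xi$ given its first, second or third observation are $2^m/k_m$, $(-1)^m/k_m$ and $(-1)^m/k_m$ times the chaos $V^{(j)}$ of that observation, and these weights sum to one. So the Hoeffding decomposition of $U_N$ starts at order two, with kernel $g_{jk}:=\langle V^{(j)},V^{(k)}\rangle$. The terms of higher order have variance $O(N^{-3}\E h^2)$. By \eqref{eq:h}, without any growth condition,
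\begin{equation}\label{eq:hoeffding}
\E(NU_N-S_N)^2\le Cs_n^2/N,\qquad S_N:=\frac2{N-1}\sum_{j<k}g_{jk}.
\end{equation}
With $a:=\sum_k\alpha_k^2$, Theorem \ref{thm:halving} gives $\V(S_N)=2aN/(N-1)\le(1+o(1))s_n^2$.

Take any $P_n\in\Null_n$ and a subsequence on which $n^ra$ converges. If the limit is zero, the rejection probability tends to zero by Chebyshev's inequality. Otherwise it suffices to show that $S_N/\sqrt{\V(S_N)}$ is asymptotically standard normal. By de Jong's theorem \cite{dJ}, a standardized degenerate $U$-statistic of order two in i.i.d.\ observations, with a kernel that may depend on $N$, has this limit if its fourth moment tends to $3$.

By degeneracy, only products of four $g$'s in which no index occurs just once contribute to the fourth moment. The products $g_{12}^2g_{34}^2$ give $3+O(1/N)$. The remaining types occur $O(N^4)$, $O(N^3)$ and $O(N^2)$ times, and they satisfy, respectively,
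\[
\E(g_{12}g_{23}g_{34}g_{41})=\sum_k\alpha_k^4\le\alpha_1^2a,\qquad|\E(g_{12}^2g_{13}g_{23})|\le\E(g_{12}^2g_{13}^2)\le C\alpha_1a,\qquad\E g_{12}^4\le Ca .
\]
Here $a\ge cn^{-r}$, and $\alpha_1\le Cn^{-r}$ by Lemma \ref{lem:johnson}. So the standardized fourth moment is $3+O(n^{-r}+N^{-1}+n^rN^{-2})$, which tends to $3$.

\emph{Part 2.} The conditional mean of $h$ given one observation is a conditional mean of $\langle\E V,\Xi\rangle$. Moreover, $\E\langle\E V,\Xi\rangle^2\le\M^2[\Xi]_2^2=\M^2(\E h^2)^{1/2}$. Hoeffding's variance formula gives
\[
\frac{\V(U_N)}{\M^4}\le C(b+b^2),\qquad b^2:=\frac{\E h^2}{N^2\M^4}\le C\Big(\frac{\Delta^2}{\M^4}+\frac1{N^2\M^2}\Big).
\]
Since $N^{-2}=o(\Delta)$, we get $U_N/\M^2\to1$ in probability, uniformly on $\mathcal H_n(\tau)$. The threshold $z_\lambda s_n/N$ is $O(\Delta)$, and the claim follows.

\emph{Part 3.} We apply the random perturbation of Paninski \cite{Pan} to the seed of the BCH signs. An additional seed of $m$ bits keeps the alternatives $(m-1)$-independent.

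Give the index $i$ the color $c(i):=1+(i\bmod m)$, and call an $m$-set colorful if it contains all colors. The fraction $\pi_n$ of colorful sets tends to $m!/m^m$. For $(\omega,\tilde\omega)\in\F_2^D\times\F_2^m$ put $\epsilon_i:=(-1)^{a_i\cdot\omega+\tilde\omega_{c(i)}}$, and let these signs drive the $X_i$. A uniform seed gives a law in $\Null_n$. For $\vartheta:\F_2^D\to\{-1,1\}$ let $P_\vartheta$ be the law obtained when the seed has the density
\[
1+\delta\,\vartheta(\omega)(-1)^{\tilde\omega_1+\dots+\tilde\omega_m},\qquad\delta^2:=\frac{2J\tau}{\pi_n\|v\|^{2m}},
\]
with respect to the uniform law. Here $\delta^2=o(n^{r/2}/N)$, so $\delta\le1$ eventually.

Write $a_S:=\sum_{i\in S}a_i$ and $\hat\vartheta(x):=J^{-1}\sum_\omega\vartheta(\omega)(-1)^{x\cdot\omega}$. For $1\le|S|\le m$ the mean of $\prod_{i\in S}\epsilon_i$ is $\delta\hat\vartheta(a_S)$ if $S$ is colorful, and zero otherwise. Thus $P_\vartheta$ is $(m-1)$-independent with marginals $F$. By \eqref{eq:driven} it has $\M^2=2\tau R_\vartheta$, where $R_\vartheta$ is the average of $J\hat\vartheta(a_S)^2$ over the colorful sets.

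Now let the values of $\vartheta$ be independent symmetric signs. Then
\[
\E\big(J\hat\vartheta(x)^2\big)=1,\qquad\operatorname{Cov}\big(J\hat\vartheta(x)^2,J\hat\vartheta(y)^2\big)=2\big(\One_{\{x=y\}}-J^{-1}\big).
\]
The $a_i$ are distinct. Hence, for a uniform colorful $S$, the sum $a_S$ takes any given value with probability at most $1/\lfloor n/m\rfloor$. So $\E R_\vartheta=1$ and $\V(R_\vartheta)=O(1/n)$, and $P_\vartheta\in\mathcal H_n(\tau)$ with probability tending to one.

Finally, consider $N$ seeds and the likelihood ratio of the mixture over $\vartheta$ with respect to the uniform law. Its second moment is
\[
\E\Big(1+\frac{\delta^2}{J}\sum_\omega\vartheta(\omega)\vartheta'(\omega)\Big)^N\le\cosh(N\delta^2/J)^J\le\exp\Big(\frac{N^2\delta^4}{2J}\Big)\le\exp(C\tau^2/\Delta^2)\to1 .
\]
So the total variation distance between the two laws of the seeds tends to zero. The same holds for the observations, which are generated from the seeds by one and the same Markov kernel. This proves part 3. \qed

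\end{document}
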